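# The Neural Tangent Kernel in High Dimensions: A Short Proof of the Training and Test Error Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Adlam and Pennington computed the training and test errors of ridge regression with the Neural Tangent Kernel of a single-hidden-layer network when the sample size, input dimension and width grow proportionally. Their derivation replaces the features by Gaussian equivalents and then solves six linear pencils with operator-valued free probability. We give a short proof that needs neither step. Removing one neuron yields the equations for the resolvent traces, and removing one sample converts the training error into the test error. Each removal requires only that one scalar concentrate, which follows from the Gaussian Poincaré inequality. The proof covers the full kernel, with or without centering, and activations that are neither smooth nor Lipschitz. It also shows that both errors concentrate around their limits.

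## 1. Introduction

Exactly solvable models are a main source of insight into how overparameterized networks generalize. One such model is ridge regression with the finite-width Neural Tangent Kernel (NTK). Adlam and Pennington [1] found its high-dimensional asymptotics and used them to exhibit triple descent. Their main theorem expresses the training error through two resolvent traces $\tau_1,\tau_2$ and states that

$$E_{\rm test}=(\gamma\tau_1)^{-2}E_{\rm train}-\sigma_\varepsilon^2 .$$

In [1] this relation appears only at the end of the calculation. The test error is split into five traces, each trace is encoded in a linear pencil with up to fourteen block rows, and the resulting polynomial systems are reduced by elimination.

We prove the relation directly. A test point is a training point that has been left out, and its residual is the corresponding training residual divided by $\gamma(K^{-1})_{11}$. Once this one matrix entry is known to converge, nothing about the test point needs to be computed. The remaining quantities are normalized traces, and entrywise estimates suffice for those.

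### 1.1. Our Contributions

1. We prove Proposition 1 and Theorem 1 of [1] from three classical facts: the Gaussian Poincaré inequality, the norm bound for Gaussian matrices, and the Marchenko–Pastur law.
2. We handle the dependence between the kernel and the initial network output by a sign symmetry.
3. We prove that both errors converge in $L^1$, for any teacher activation of Gaussian mean zero and any diverging teacher width. Concentration of the test error is asserted in [1], where the calculation concerns its mean.

### 1.2. Related Work

Mei and Montanari [2] treated the second-layer kernel on spherical data by analyzing an auxiliary block matrix. The shortest derivation of such formulas that we know is the $S$-transform calculation of Atanasov, Zavatone-Veth and Pehlevan [3]. It reaches nonlinear features by invoking Gaussian equivalence, which is a substantial theorem in itself [4]. Our proof works with the nonlinear features throughout.

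Our computation of the traces is closest to the work of Louart, Liao and Couillet [5] and of Fan and Wang [6]. The removal of a neuron and the comparison resolvent in Sec. S3 follow [5], which adapts a standard sample covariance argument (see [7]). That paper obtains the training error for Lipschitz random features, notes that squared resolvents can be reached by differentiation, and leaves the test error as a conjecture. The NTK spectrum and its mixed traces are found in [6] for activations with two bounded derivatives. The simplified first-layer kernel is from [1, 6], and the entrywise expansion behind it goes back to El Karoui [8]. Applying the Poincaré inequality to resolvents is also standard [9].

The leave-one-out identity is the classical basis of generalized cross-validation (GCV) [10]. GCV has been shown to be consistent for linear models [11, 12], and for kernel models under local law or eigenfunction concentration hypotheses [13, 14]. Recently, Young, Montúfar and Sonthalia [15] combined GCV with a general resolvent comparison theorem to obtain test errors for polynomial features. The idea of reaching the test error through GCV is therefore not ours. What we add is a short, complete argument for the full NTK that needs no comparison theorem, local law, or operator norm approximation of a nonlinear matrix.

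## 2. Preliminaries

### 2.1. Problem Setup and Notation

The matrices $X=[\mathbf x_1,\dots,\mathbf x_m]\in\mathbb R^{n_0\times m}$, $W\in\mathbb R^{n_1\times n_0}$, $\Omega\in\mathbb R^{n_{\rm T}\times n_0}$ and $\omega\in\mathbb R^{1\times n_{\rm T}}$ have standard Gaussian entries. The second-layer weights are $a_1,\dots,a_{n_1}\sim\mathcal N(0,s)$, and the noise variables are $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$. All these variables are independent. In [1], $W$, $a$ and $s\ge0$ are called $W_1$, $W_2$ and $\sigma_{W_2}^2$.

The labels are $y_i=y_*(\mathbf x_i)+\varepsilon_i$. The teacher and the initial network are

$$y_*(\mathbf x)=\frac{\omega\,\sigma_{\rm T}(\Omega\mathbf x/\sqrt{n_0})}{\sqrt{n_{\rm T}}},\qquad N_0(\mathbf x)=\frac{a\,\sigma(W\mathbf x/\sqrt{n_0})}{\sqrt{n_1}}.$$

We let $m\to\infty$ with $n_0/m\to\phi\in(0,\infty)$, $n_0/n_1\to\psi\in(0,\infty)$, and $n_{\rm T}\to\infty$ at any rate.

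**Assumption 1.** The functions $\sigma,\sigma_{\rm T}$ are measurable and have mean zero under $\mathcal N(0,1)$. The derivative $\sigma'$ exists almost everywhere and is set to zero elsewhere. Each of $|\sigma|,|\sigma'|,|\sigma_{\rm T}|$ is at most $ce^{c|x|}$ for some $c$.

With $Z\sim\mathcal N(0,1)$, define

$$\eta=\mathbb E\sigma(Z)^2,\quad \zeta=[\mathbb EZ\sigma(Z)]^2,\quad \eta'=\mathbb E\sigma'(Z)^2,\quad \zeta_1=[\mathbb E\sigma'(Z)]^2 .$$

Define $\eta_{\rm T},\zeta_{\rm T}$ from $\sigma_{\rm T}$ in the same way as $\eta,\zeta$. If $\sigma$ is locally absolutely continuous, integration by parts gives $\zeta_1=\zeta$. For a ridge constant $\gamma>0$, put

$$\kappa=\eta-\zeta\ge0,\qquad b=s\zeta_1\ge0,\qquad \lambda=\gamma+s(\eta'-\zeta_1)\ge\gamma .$$

### 2.2. Neural Tangent Kernel Regression

Let $f_k$, $f_k'$ and $t_l$ be the rows of $\sigma(WX/\sqrt{n_0})$, $\sigma'(WX/\sqrt{n_0})$ and $\sigma_{\rm T}(\Omega X/\sqrt{n_0})$, viewed as column vectors in $\mathbb R^m$. The NTK is the inner product of the gradients of $N_0$ with respect to $(W,a)$. Its Gram matrix is $K_1+K_2$, where

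$$S=\frac{X^\top X}{n_0},\qquad K_1=S\odot M,\qquad M=\frac1{n_1}\sum_k a_k^2f_k'f_k'^\top,\qquad K_2=\frac1{n_1}\sum_k f_kf_k^\top .$$

Write $K(z)=zI+K_1+K_2$, $K=K(\gamma)$ and $G=K^{-1}$. Let $K_{\mathbf x}\in\mathbb R^m$ be the vector of kernel values between $\mathbf x$ and the training inputs. The predictor is

$$\hat y(\mathbf x)=\nu N_0(\mathbf x)+K_{\mathbf x}^\top\alpha,\qquad \alpha=Gr,\qquad r_i=y_i-\nu N_0(\mathbf x_i),$$

where $\nu=0$ for the centered model and $\nu=1$ for the uncentered one. The vector of training residuals is $r-(K-\gamma I)\alpha=\gamma\alpha$. The two errors are therefore the random variables

$$E_{\rm train}=\frac{\gamma^2}m\|\alpha\|^2,\qquad E_{\rm test}=\mathbb E_{\mathbf x}\big(y_*(\mathbf x)-\hat y(\mathbf x)\big)^2,$$

where $\mathbf x\sim\mathcal N(0,I_{n_0})$ is a fresh input.

## 3. Overview of Techniques

The proof uses two exact identities and one norm.

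### 3.1. Leaving Out Samples

For $J\subset\{1,\dots,m\}$, train on the samples outside $J$, and let $e^J$ be the vector of residuals on the samples in $J$. Then $e^J=r_J-K_{JJ^c}(K_{J^cJ^c})^{-1}r_{J^c}$. By block inversion, the rows of $G$ indexed by $J$ are $G_{JJ}\,[\,I,\ -K_{JJ^c}(K_{J^cJ^c})^{-1}]$. Hence

$$\alpha_J=G_{JJ}\,e^J. \tag{1}$$

Given the weights and the other samples, the entries of $e^J$ are i.i.d. Their conditional second moment is $\sigma_\varepsilon^2$ plus the test error for $m-|J|$ training samples.

### 3.2. Sign Symmetry

Both $K$ and the vector

$$r=n_{\rm T}^{-1/2}\sum_l\omega_lt_l+\varepsilon-\nu\, n_1^{-1/2}\sum_ka_kf_k$$

depend on $a$, but $K$ depends only on the squares $a_k^2$. Let $\mathcal F$ be generated by $X$, $W$ and these squares. Then $G$ is $\mathcal F$-measurable. Averaging over the signs of the $a_k$, the teacher and the noise gives

$$C:=\mathbb E[rr^\top\mid\mathcal F]=\mathbb E[t_1t_1^\top\mid X]+\sigma_\varepsilon^2I+\frac\nu{n_1}\sum_ka_k^2f_kf_k^\top. \tag{2}$$

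We also write $C_0=\mathbb E[C\mid X,W]=\mathbb E[t_1t_1^\top\mid X]+\sigma_\varepsilon^2I+\nu sK_2$.

### 3.3. An Averaged Norm

For random matrices, set

$$\langle A\rangle=\tfrac1m\mathbb E\operatorname{tr}A,\qquad \|A\|_{\rm av}^2=\tfrac1m\mathbb E\|A\|_F^2,$$

and write $A\cong B$ if $\|A-B\|_{\rm av}\to0$. The plain norm $\|A\|$ is the operator norm. We use without comment that $|\langle AB\rangle|\le\|A\|_{\rm av}\|B\|_{\rm av}$, and that multiplying by a matrix of norm at most $c$ increases $\|\cdot\|_{\rm av}$ by a factor of at most $c$.

If the law of an $m\times m$ matrix $A$ is invariant under relabeling the samples, then

$$\langle A\rangle=\mathbb EA_{11},\qquad \|A\|_{\rm av}^2=\mathbb EA_{11}^2+(m-1)\,\mathbb EA_{12}^2. \tag{3}$$

All the $m\times m$ matrices we estimate have this invariance, so two entries decide whether $A\cong B$.

A random variable is $\mathcal O(\delta_m)$ if, for every $p<\infty$, its $L^p$ norm is at most $c_p\delta_m$ for all large $m$. Such bounds multiply, by Hölder's inequality. Expanding even moments shows that an average of $n$ conditionally i.i.d. $\mathcal O(1)$ variables is within $\mathcal O(n^{-1/2})$ of its conditional mean. For example, $S_{ij}=\delta_{ij}+\mathcal O(m^{-1/2})$.

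### 3.4. Classical Inputs

- **Poincaré inequality** (see [9]). A locally Lipschitz function $U$ of a standard Gaussian vector satisfies $\operatorname{Var}U\le\mathbb E\|\nabla U\|^2$.
- **Gaussian norm bound** [16]. A $p\times q$ standard Gaussian matrix has norm $\mathcal O(\sqrt p+\sqrt q)$. In particular, $\|S\|=\mathcal O(1)$.
- **Marchenko–Pastur law** [17]. The mean spectral distribution of $S$ converges weakly to a compactly supported law $\mu$ on $[0,\infty)$ with mean one. For $w>0$, the transform $\mathsf m=\int(x+w)^{-1}d\mu(x)$ satisfies $1/\mathsf m=w+(1+\mathsf m/\phi)^{-1}$.

## 4. Asymptotic Training and Test Error

We now state the results. Their proofs are given in full in the Supplemental Material.

**Proposition 1.** *On $\mathbb C\setminus(-\infty,0]$, the traces $\langle K(z)^{-1}\rangle$ and $\langle SK(z)^{-1}\rangle$ converge locally uniformly to analytic functions $\tau_1(z)$ and $\tau_2(z)$.*

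*(a) At $z=\gamma>0$,*

$$\tau_j=\int\frac{x^{j-1}\,d\mu(x)}{\lambda+bx+g(\kappa+\zeta x)},\qquad j=1,2, \tag{4}$$

*where $g$ is the unique number in $[0,1]$ for which these integrals satisfy*

$$\phi(1-g)=\psi g(\kappa\tau_1+\zeta\tau_2). \tag{5}$$

*(b) Suppose that $\zeta_1=\zeta$. Then, throughout the domain,*

$$\begin{aligned}
0&=\phi\big(\zeta\tau_1\tau_2+\phi(\tau_2-\tau_1)\big)+\zeta\tau_1\tau_2\psi(z\tau_1-1)+s\zeta\tau_1\tau_2\big(\zeta\psi(\tau_2-\tau_1)+\psi\eta'\tau_1+\phi\big),\\
0&=s\zeta\tau_1^2\tau_2(\eta'-\eta)+\zeta\tau_1\tau_2(z\tau_1-1)-\phi(\tau_2-\tau_1)\big(\zeta(\tau_2-\tau_1)+\eta\tau_1\big).
\end{aligned} \tag{6}$$

*If also $\zeta>0$ and $\operatorname{Im}z>0$, then $(\tau_1,\tau_2)$ is the unique solution of (6) with both imaginary parts negative.*

**Theorem 1.** *Let $\gamma>0$, evaluate $\tau_1,\tau_2$ and their derivatives at $\gamma$, and set*

$$V=-\zeta_{\rm T}\tau_2'-(\eta_{\rm T}-\zeta_{\rm T}+\sigma_\varepsilon^2)\tau_1'+\nu s\,(\tau_1+\lambda\tau_1'+b\tau_2').$$

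*Then, in $L^1$ and hence in expectation and in probability,*

$$E_{\rm train}\to\gamma^2V,\qquad E_{\rm test}\to\tau_1^{-2}V-\sigma_\varepsilon^2 .$$

*In particular, for $\sigma_{\rm T}(x)=x$ and $\zeta_1=\zeta$, the limits are those of [1, Theorem 1]:*

$$\begin{aligned}
E_{\rm train}^\infty&=-\gamma^2(\sigma_\varepsilon^2\tau_1'+\tau_2')+\nu s\gamma^2(\tau_1+\gamma\tau_1')+\nu s^2\gamma^2\big((\eta'-\zeta)\tau_1'+\zeta\tau_2'\big),\\
E_{\rm test}^\infty&=(\gamma\tau_1)^{-2}E_{\rm train}^\infty-\sigma_\varepsilon^2 .
\end{aligned}$$

**Remark 1.** The formulas in [1] are written for the linear teacher, with the nonlinear part of a general teacher regarded as noise. Theorem 1 justifies that reduction for teacher activations of mean zero. As in [1], ridgeless formulas are understood as limits $\gamma\downarrow0$ of the expressions above.

**Remark 2.** Three details of the statement in [1] need adjusting.

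- Since $z$ is added to the kernel, the traces lie in the lower half-plane when $z$ lies in the upper one.
- If $\zeta=0$, the system (6) says only that $\tau_1=\tau_2$. Part (a) still determines the limit.
- A single constant $[\mathbb E\sigma'(Z)]^2$ serves in [1] for both $\zeta$ and $\zeta_1$. The two must be distinguished if $\sigma$ has jumps. For $\sigma=\operatorname{sign}$, identifying them would give $\tau_1=\tau_2$, whereas (S7) below gives $\tau_1>\tau_2$. Part (a) and Theorem 1 cover such activations too.

## 5. Conclusion

The asymptotics of NTK ridge regression rest on the concentration of two scalars. One is attached to a neuron, and its limit $g$ determines the traces and the training error. The other is attached to a sample, and its limit $\tau_1$ determines the ratio of test to training error. The polynomial system of [1] is what remains when $g$ is eliminated.

---

# Supplemental Material

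## S1. Simplification of the kernel

We begin with the moments of a single neuron.

**Lemma S1.** *Let $\chi$ be measurable with $|\chi(x)|\le ce^{c|x|}$, and let $u\sim\mathcal N(0,S)$ given $X$. Then $\chi(u_1)=\mathcal O(1)$, and*

$$\mathbb E[\chi(u_1)^2\mid X]=\mathbb E\chi(Z)^2+\mathcal O(m^{-1/2}),\qquad \mathbb E[\chi(u_1)\chi(u_2)\mid X]=[\mathbb E\chi(Z)]^2+\mathcal O(m^{-1/2}).$$

*If $\mathbb E\chi(Z)=0$, then $\mathbb E[\chi(u_1)\chi(u_2)\mid X]=[\mathbb EZ\chi(Z)]^2S_{12}+\mathcal O(m^{-1})$.*

*Proof.* Write the conditional covariance of $(u_1,u_2)$ as $I_2+\Delta$. Then $\|\Delta\|=\mathcal O(m^{-1/2})$. Also $e^{c\|\Delta\|}=\mathcal O(1)$ for every fixed $c$, because $\|\Delta\|\le1+S_{11}+S_{22}$ and $\mathbb Ee^{cS_{11}}=(1-2c/n_0)^{-n_0/2}$.

For a function $P$ of at most exponential growth and $\xi\sim\mathcal N(0,I_2)$, we have

$$\Big|\mathbb E[P(u_1,u_2)\mid X]-\mathbb EP(\xi)-\tfrac12\mathbb E_\xi\big[P(\xi)(\xi^\top\Delta\xi-\operatorname{tr}\Delta)\big]\Big|\le c'\|\Delta\|^2e^{c'\|\Delta\|}=\mathcal O(m^{-1}).$$

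For $\|\Delta\|\le\frac12$, this is Taylor's theorem applied to the Gaussian *density*, whose second derivatives in $\Delta$ are bounded by a polynomial times $e^{-\|\xi\|^2/3}$. No smoothness of $P$ is needed. For $\|\Delta\|>\frac12$, it holds because each term on the left is at most $c''e^{c''\|\Delta\|}$.

Now take $P$ to be $|\chi(u_1)|^p$, $\chi(u_1)^2$ and $\chi(u_1)\chi(u_2)$. In the last case, if $\mathbb E\chi(Z)=0$, the coefficients of $\Delta_{11}$ and $\Delta_{22}$ vanish and the linear term is $[\mathbb EZ\chi(Z)]^2S_{12}$. ∎

Define

$$\Sigma=\kappa I+\zeta S,\qquad G_0=(\lambda I+bS+K_2)^{-1}.$$

The matrix $G_0$ depends only on $(X,W)$. Both $G$ and $G_0$ have norm at most $1/\gamma$.

**Lemma S2.** *The norms $\|C\|_{\rm av}$ and $\|C_0\|_{\rm av}$ are bounded, and*

$$\mathbb E[f_1f_1^\top\mid X]\cong\Sigma,\qquad \mathbb E[t_1t_1^\top\mid X]\cong(\eta_{\rm T}-\zeta_{\rm T})I+\zeta_{\rm T}S,\qquad G\cong G_0 .$$

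*Proof.* Given $X$, the neurons are i.i.d. with preactivations distributed as $\mathcal N(0,S)$. By Lemma S1, the matrices $C$ and $C_0$ therefore have diagonal entries $\mathcal O(1)$ and off-diagonal entries $\mathcal O(m^{-1/2})$. Their norms are bounded by (3).

Again by (3), a matrix with diagonal entries $\mathcal O(m^{-1/2})$ and off-diagonal entries $\mathcal O(m^{-1})$ is $\cong0$. So Lemma S1 with $\chi=\sigma$ and $\chi=\sigma_{\rm T}$ gives the first two relations.

With $\chi=\sigma'$, it gives $M_{11}=s\eta'+\mathcal O(m^{-1/2})$ and $M_{12}=b+\mathcal O(m^{-1/2})$. The difference $D=K-G_0^{-1}$ thus has entries

$$D_{11}=S_{11}(M_{11}-b)-(s\eta'-b)=\mathcal O(m^{-1/2}),\qquad D_{12}=S_{12}(M_{12}-b)=\mathcal O(m^{-1}).$$

Hence $G_0-G=GDG_0\cong0$. ∎

## S2. Concentration of two scalars

**Lemma S3.** *The variances of $(G_0)_{11}$ and of $h:=1-f_1^\top G_0f_1/n_1$ tend to zero. Moreover, $0\le h\le1$.*

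*Proof.* Let $\Phi$ be the matrix obtained by stacking $\sigma(WX/\sqrt{n_0})/\sqrt{n_1}$ on top of $\sqrt{b/n_0}\,X$. Then $G_0=(\lambda I+\Phi^\top\Phi)^{-1}$, and $h$ is the first diagonal entry of

$$H=I-\Phi G_0\Phi^\top=\lambda(\lambda I+\Phi\Phi^\top)^{-1}.$$

In particular, $0\le h\le1$.

Both matrices are Lipschitz functions of $\Phi$. Indeed, if tildes denote the same objects built from another matrix $\tilde\Phi$, then

$$G_0-\tilde G_0=G_0\big[\Phi^\top(\tilde\Phi-\Phi)+(\tilde\Phi-\Phi)^\top\tilde\Phi\big]\tilde G_0 .$$

We have $\|G_0\|\le1/\lambda$ and $\|\Phi G_0\|\le1/(2\sqrt\lambda)$, and likewise with tildes. This identity and its analogue for $\Phi^\top$ therefore give

$$\|G_0-\tilde G_0\|_F\le\lambda^{-3/2}\|\Phi-\tilde\Phi\|_F,\qquad \|H-\tilde H\|_F\le\lambda^{-1/2}\|\Phi-\tilde\Phi\|_F. \tag{S1}$$

Fix $\delta\in(0,1)$. Choose a bounded $C^1$ function $\tilde\sigma$ with bounded derivative, Gaussian mean zero, and $\mathbb E(\sigma-\tilde\sigma)(Z)^2\le\delta^2$. Build $\tilde\Phi$ from $\tilde\sigma$, keeping $\lambda$ and $b$ unchanged. With respect to Frobenius norms, the derivative of $(W,X)\mapsto\tilde\Phi$ has norm at most

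$$\|\tilde\sigma'\|_\infty\frac{\|W\|+\|X\|}{\sqrt{n_0n_1}}+\sqrt{b/n_0}=\mathcal O(m^{-1/2}). \tag{S2}$$

By (S1) and the Poincaré inequality, the variances of $(\tilde G_0)_{11}$ and $\tilde H_{11}$ tend to zero.

Lemma S1 with $\chi=\sigma-\tilde\sigma$ gives $\limsup\|\Phi-\tilde\Phi\|_{\rm av}\le\delta$. Exchangeability of the samples and of the neurons gives, respectively,

$$\mathbb E\big[(G_0-\tilde G_0)_{11}\big]^2\le\tfrac1m\mathbb E\|G_0-\tilde G_0\|_F^2,\qquad \mathbb E\big[(H-\tilde H)_{11}\big]^2\le\tfrac1{n_1}\mathbb E\|H-\tilde H\|_F^2 .$$

By (S1), both right-hand sides have limit superior at most $c\delta^2$, with $c$ independent of $\delta$. Let $\delta\to0$. ∎

## S3. Exact asymptotics for the traces

This section proves Proposition 1.

### S3.1. Removing one neuron

Let $f=f_1$, $g_m=\mathbb Eh$ and $G_-=(G_0^{-1}-ff^\top/n_1)^{-1}$. Given $X$, the matrix $G_-$ is independent of $f$. The difference $G_--G_0=G_-ff^\top G_0/n_1$ has rank at most one and norm at most $1/\lambda$, so $G_-\cong G_0$. Applying this difference to $f$ gives $G_0f=h\,G_-f$.

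Let $A$ be a function of $X$ with $\|A\|=\mathcal O(1)$. Then

$$\begin{aligned}
\langle AG_0K_2\rangle&=\tfrac1m\mathbb E\big[h\,f^\top AG_-f\big]\\
&=\tfrac{g_m}m\,\mathbb E\big[f^\top AG_-f\big]+o(1)\\
&=g_m\langle AG_0\Sigma\rangle+o(1).
\end{aligned} \tag{S3}$$

The first line uses exchangeability of the neurons. The second uses Lemma S3 and Cauchy–Schwarz, since $f^\top AG_-f/m=\mathcal O(1)$. The third uses conditional independence, Lemma S2 and $G_-\cong G_0$.

We apply (S3) twice. With $A=I$, the definition of $h$ gives

$$\tfrac{n_1}m(1-g_m)=g_m\langle G_0\Sigma\rangle+o(1). \tag{S4}$$

Next let $\bar G=(\lambda I+bS+g_m\Sigma)^{-1}$, so that $\bar G-G_0=G_0(K_2-g_m\Sigma)\bar G$. Taking $A=\bar GS^{j-1}$ gives

$$\langle S^{j-1}G_0\rangle=\langle S^{j-1}\bar G\rangle+o(1),\qquad j=1,2. \tag{S5}$$

Pass to any subsequence along which $g_m$ converges, say to $g\in[0,1]$. The matrix $\bar G$ is a function of $S$, and $\langle S^2\rangle$ is bounded. The Marchenko–Pastur law therefore shows that (S5) converges to the integral in (4). Then (S4) becomes (5), that is,

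$$\frac\phi\psi(1-g)=\int\frac{g(\kappa+\zeta x)}{\lambda+bx+g(\kappa+\zeta x)}\,d\mu(x).$$

The left side is strictly decreasing in $g$ and the right side is nondecreasing. So $g$ is unique and the whole sequence converges. Since $G\cong G_0$, part (a) follows.

The functions $\langle S^{j-1}K(z)^{-1}\rangle$ are analytic and bounded by $1/\operatorname{dist}(z,(-\infty,0])$. By Vitali's theorem, their convergence on $(0,\infty)$ extends to locally uniform convergence on the slit plane, and their derivatives converge as well. As $G^2\cong G_0^2$, we obtain

$$\langle G_0^2\rangle\to-\tau_1',\qquad \langle SG_0^2\rangle\to-\tau_2'. \tag{S6}$$

### S3.2. The polynomial equations

Put $v=b+\zeta g$. From (4) we have $(\lambda+\kappa g)\tau_1+v\tau_2=1$. If $v>0$, the Marchenko–Pastur equation at $w=(\lambda+\kappa g)/v$, where $\mathsf m=v\tau_1$, then gives $\tau_2=\tau_1/(1+v\tau_1/\phi)$. This also holds for $v=0$, because $\mu$ has mean one. Equivalently,

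$$\phi(\tau_1-\tau_2)=v\,\tau_1\tau_2. \tag{S7}$$

Now suppose $\zeta_1=\zeta$, so that $v=\zeta(s+g)$. Write $\lambda=z+s(\eta'-\zeta)$ and $\theta=1-\lambda\tau_1-b\tau_2$. Substituting (S7) for the factor $\phi(\tau_2-\tau_1)$ turns the two polynomials in (6) into

$$\zeta\tau_1\tau_2\big[\phi(1-g)-\psi\theta\big]\qquad\text{and}\qquad\zeta\tau_1\tau_2\big[g(\kappa\tau_1+\zeta\tau_2)-\theta\big]. \tag{S8}$$

For $z>0$, the second bracket vanishes by (4), and then the first vanishes by (5). The identity theorem extends (6) to the slit plane.

### S3.3. Uniqueness of the root

Let $\zeta>0$ and $\operatorname{Im}z>0$. The limits satisfy $\operatorname{Im}\tau_j\le0$ on the upper half-plane. They are nonconstant because $0<\tau_j(\gamma)\le1/\gamma$, so the open mapping theorem gives $\operatorname{Im}\tau_j<0$.

Conversely, take any solution of (6) with negative imaginary parts, and define $v=\zeta(s+g)$ by (S7). Both brackets in (S8) vanish, and rearranging gives

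$$\frac1g=1+\frac\psi\phi(\kappa\tau_1+\zeta\tau_2),\qquad \frac1{\tau_1}=\lambda+\kappa g+\Big(\frac1v+\frac{\tau_1}\phi\Big)^{-1},\qquad \frac1{\tau_2}=\frac1{\tau_1}+\frac v\phi. \tag{S9}$$

The first equation places $g$ and $v$ in the upper half-plane.

We use a standard contraction argument (see [18]). For $p,\tilde p$ both in the upper or both in the lower half-plane, let

$$\rho(p,\tilde p)=\frac{|p-\tilde p|}{\sqrt{\operatorname{Im}p\,\operatorname{Im}\tilde p}}.$$

This quantity is unchanged by inversion, positive scaling and real translation. For four points in the same half-plane, Cauchy–Schwarz gives $\rho(p+q,\tilde p+\tilde q)\le\max\{\rho(p,\tilde p),\rho(q,\tilde q)\}$.

Suppose two solutions have $d=\max_j\rho(\tau_j,\tilde\tau_j)>0$. By (S9) and these rules, $1/\tau_j=z+p_j$ and $1/\tilde\tau_j=z+\tilde p_j$, where $p_j,\tilde p_j$ lie in the upper half-plane and $\rho(p_j,\tilde p_j)\le d$. Adding $z$ strictly increases both imaginary parts. Hence $\rho(\tau_j,\tilde\tau_j)<d$ for $j=1,2$, a contradiction. This proves part (b). ∎

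## S4. Exact asymptotics for the training and test loss

We prove Theorem 1, first for the expectations and then in $L^1$.

### S4.1. Training loss

We use (2) and (3), then Lemma S2, and then the fact that $G_0$ depends only on $(X,W)$:

$$\gamma^{-2}\,\mathbb EE_{\rm train}=\mathbb E\alpha_1^2=\langle G^2C\rangle=\langle G_0^2C\rangle+o(1)=\langle G_0^2C_0\rangle+o(1).$$

By Lemma S2 and the definition of $G_0$,

$$C_0\cong\zeta_{\rm T}S+(\eta_{\rm T}-\zeta_{\rm T}+\sigma_\varepsilon^2)I+\nu s\,(G_0^{-1}-\lambda I-bS).$$

Together with (S6) and $\langle G_0\rangle\to\tau_1$, this gives $\langle G_0^2C_0\rangle\to V$. Thus $\mathbb E\alpha_1^2\to V$ and $\mathbb EE_{\rm train}\to\gamma^2V$.

### S4.2. Test loss

By (3), Lemmas S2 and S3, and Proposition 1, we have $G_{11}\to\tau_1>0$ in $L^2$. Since $K$ is positive definite, $1/G_{11}\le K_{11}=\mathcal O(1)$. Hence $G_{11}^{-2}\to\tau_1^{-2}$ in $L^2$.

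By (1), the residual on the left-out first sample is $e=\alpha_1/G_{11}$. Conditioning on $\mathcal F$ and using (3), we find

$$\big|\mathbb Ee^2-\tau_1^{-2}\,\mathbb E\alpha_1^2\big|=\Big|\mathbb E\big[(G_{11}^{-2}-\tau_1^{-2})(GCG)_{11}\big]\Big|\le\big\|G_{11}^{-2}-\tau_1^{-2}\big\|_{L^2}\,\gamma^{-2}\|C\|_{\rm av}\to0 .$$

Now $\mathbb Ee^2-\sigma_\varepsilon^2$ is the expected test error for $m-1$ training samples. Shifting $m$ by a constant changes neither $\phi$ nor $\psi$. Therefore

$$\mathbb EE_{\rm test}\to\tau_1^{-2}V-\sigma_\varepsilon^2 .$$

This proves both formulas for the expected errors, which are the quantities calculated in [1].

### S4.3. Concentration of the losses

It remains to prove convergence in $L^1$. We do so by showing that two residuals are asymptotically independent.

**Step 1: $(\alpha_1,\alpha_2)$ converges in law to $\mathcal N(0,VI_2)$.** By Lemma S2,

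$$\mathbb E\big[(Gr-G_0r)_1\big]^2=\langle(G-G_0)^2C\rangle\to0,$$

so we may replace $\alpha$ by $G_0r$. Let $\Psi$ be the matrix obtained by stacking the rows $t_l^\top/\sqrt{n_{\rm T}}$, the rows $\sqrt{\nu s/n_1}\,f_k^\top$, and the block $\sigma_\varepsilon I_m$. Given $(X,W,\Omega)$, the vector $G_0r$ is centered Gaussian with covariance $B=G_0\Psi^\top\Psi G_0$. By exchangeability, it suffices to prove that $B_{12}\to0$ and $B_{11}\to V$ in probability.

By Lemma S1, $\Psi^\top\Psi$ has diagonal entries $\mathcal O(1)$ and off-diagonal entries $\mathcal O(m^{-1/2}+n_{\rm T}^{-1/2})$. Consequently

$$\mathbb E\|\Psi\|^4\le\mathbb E\|\Psi^\top\Psi\|_F^2=o(m^2), \tag{S10}$$

and (3) gives $\mathbb EB_{12}^2\to0$.

Since $\mathbb E[\Psi^\top\Psi\mid X,W]=C_0$, we have $\mathbb EB_{11}=\langle G_0^2C_0\rangle\to V$. It is thus enough to show that $\sqrt{B_{11}}$, the length of the first column of $\Psi G_0$, has vanishing variance.

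Approximate both $\sigma$ and $\sigma_{\rm T}$ within $\delta$ as in Lemma S3, and denote the resulting matrices by tildes. The derivative of $\tilde\Psi$ is bounded as in (S2). Together with (S1), this shows that the gradient of $\tilde B_{11}^{1/2}$ in $(X,W,\Omega)$ has norm at most

$$\mathcal O(m^{-1/2}+n_{\rm T}^{-1/2})+\|\tilde\Psi\|\,\mathcal O(m^{-1/2}).$$

This tends to zero in $L^2$, by (S10) applied to $\tilde\Psi$. The Poincaré inequality gives $\operatorname{Var}\tilde B_{11}^{1/2}\to0$. On the other hand,

$$\mathbb E\big(B_{11}^{1/2}-\tilde B_{11}^{1/2}\big)^2\le\|\Psi G_0-\tilde\Psi\tilde G_0\|_{\rm av}^2\le2\langle C_0(G_0-\tilde G_0)^2\rangle+2\lambda^{-2}\|\Psi-\tilde\Psi\|_{\rm av}^2 .$$

The first term on the right is at most $2\lambda^{-1}\|C_0\|_{\rm av}\|G_0-\tilde G_0\|_{\rm av}$. By (S1) and Lemmas S1 and S2, the right side therefore has limit superior at most $c\delta$, with $c$ independent of $\delta$. Letting $\delta\to0$ completes Step 1.

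**Step 2: truncation.** Take $J=\{1,2\}$ and write $e^J=(e_1,e_2)$. By (3), $\mathbb EG_{12}^2\le\gamma^{-2}/(m-1)$, so $G_{JJ}\to\tau_1I_2$ in probability. By (1) and Step 1, $(e_1,e_2)$ converges in law to $\mathcal N(0,\beta I_2)$, where $\beta=V/\tau_1^2$.

Let $\mathcal D$ be generated by the weights and the samples outside $J$. For $L>0$, put $\ell(x)=\min\{x^2,L\}$ and

$$R=\mathbb E[e_1^2\mid\mathcal D],\qquad R_L=\mathbb E[\ell(e_1)\mid\mathcal D],\qquad \beta_L=\mathbb E\,\ell(\sqrt\beta\,Z).$$

Then $\mathbb ER_L\to\beta_L$, and conditional independence gives $\mathbb ER_L^2=\mathbb E[\ell(e_1)\ell(e_2)]\to\beta_L^2$. So $R_L\to\beta_L$ in $L^2$. Also $R\ge R_L$, and $\mathbb ER\to\beta$ by Sec. S4.2. Hence

$$\limsup_{m\to\infty}\mathbb E|R-\beta|\le2(\beta-\beta_L),$$

and the right side tends to zero as $L\to\infty$. Since $R-\sigma_\varepsilon^2$ is the test error for $m-2$ training samples, the test error converges in $L^1$.

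For the training error, repeat this argument with $\beta=V$, $R=\frac1m\sum_i\alpha_i^2$ and $R_L=\frac1m\sum_i\ell(\alpha_i)$. Here $\mathbb ER\to V$ by Sec. S4.1, and exchangeability gives $\mathbb ER_L^2=\mathbb E[\ell(\alpha_1)\ell(\alpha_2)]+o(1)$. This completes the proof of Theorem 1. ∎
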